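# A V-cycle Multigrid for general sparse matrices: proof of optimality under a local weak approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a level independent convergence bound for the Galerkin V-cycle applied to a sparse Hermitian positive definite matrix. No generating function, differential operator or polynomial reproduction is involved. The matrix is assembled from, or controlled by, semidefinite element matrices placed in a doubling metric space. The coarse bases are stable and local, have local dual bases, and have boundedly many members in each ball of their own scale. The coarse matrices satisfy norm bounds that decrease geometrically. The main assumption is the local form of the weak approximation property with energy stability.

For $m$ levels, the regularity-free theory obtains the contraction number $1-c/m$ from the global form of this property. We obtain $1-c$, with one smoothing step. The global form is necessary for such a bound, and the restriction on the number of basis vectors per ball cannot be removed. We give applications to multilevel Toeplitz matrices with a zero of any even order, to weighted finite elements beyond the class $A_2$, and to Laplacians on quotients of the discrete Heisenberg group.

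**Key words** Algebraic multigrid – V-cycle – weak approximation property – Toeplitz matrices – Carleson embedding

*Mathematics Subject Classification:* 65N55, 65F10, 42B25

## 1 Introduction

The multigrid methods of Fiorentino and Serra [13] were shown to have an optimal V-cycle in [2] for one-level matrix algebras, and by Aricò and Donatelli [1] for the multilevel circulant, tau and Hartley algebras. These proofs verify the strong approximation property of McCormick [15] and of Ruge and Stüben [18] by diagonalization. In [1] two tasks are left open: an analysis by subspace corrections, and the passage to Toeplitz matrices. The difficulty of leaving the algebra is described in [20]. Two-grid optimality transfers to spectrally equivalent matrices, whereas the V-cycle argument does not.

The algebraic alternative is the theory of Bramble, Pasciak, Wang and Xu [7]. Let $\lambda_i$ bound the norm of the $i$-th coarse matrix, and let $\Pi_i$ project onto the $i$-th coarse space. If
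$$\lambda_i\|u-\Pi_iu\|^2+\|\Pi_iu\|_A^2\le C\|u\|_A^2,\qquad i=0,\dots,m,\tag{1}$$
then the V-cycle contracts by a factor $1-c/m$. For finite elements and wavelets the dependence on $m$ has been removed by using Sobolev regularity, or approximation and inverse estimates of higher order than the energy [6,12,17]. A general matrix offers no such scale of spaces. Accordingly, the number of levels remains in the bounds for coarse bases of low energy [22], for smoothed aggregation [9] and for $A_2$ weights [10]. The general theory in the survey [24] is a two-level theory.

In this paper we show that sparsity can replace the missing regularity. The V-cycle converges uniformly for a matrix controlled by semidefinite element matrices, provided that:

1. the coarse bases are stable and the $\lambda_i$ decrease geometrically,
2. the bases and their duals are local and of bounded density in a doubling metric space,
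3. inequality (1) holds on each ball of the $i$-th scale, with the energy of a larger ball on the right.

The rate depends only on the constants in these assumptions. It has no other dependence on the entries of $A$, on their contrast, or on the nature of the near kernel. The assumptions contain no sum over the levels. To our knowledge, this is the first level independent bound obtained from weak approximation in a purely algebraic setting.

The proof fits a vector by coarse vectors on the cubes of a random grid, a device taken from [16]. If the fit is penalized strongly enough, a telescoping argument controls it on all levels at once. The fit is a rational function of the penalty parameter, and sparsity bounds its degree, so the estimate can be extrapolated to zero penalty. This extrapolation adapts the argument of Culiuc and Treil [11] for the Carleson embedding with matrix weights. The closest analogues of the result in harmonic analysis are the theorem of Treil and Volberg on the Haar system [21] and the quadratic estimate behind the Kato problem [4]. We use none of these theorems.

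The result is a convergence criterion and does not construct coarse spaces for every matrix. Its constants are far too large to predict iteration counts.

Sections 2 and 3 describe the matrices and the algorithm. In §4 we state the requirements and discuss their necessity. Optimality is proved in §5, applications are given in §6, and §7 concludes. The lemmas are proved in the Appendix.

## 2 Sparse matrices and local energies

Fix $\Lambda\ge2$ and $\sigma>1$, and put $h_i=\sigma^i$. In §§2–5 and in the Appendix, $C$ denotes a constant depending only on $\Lambda$ and $\sigma$, with further dependence shown by subscripts. The norm $\|\cdot\|$ is Euclidean.

Let $X$ be a metric space in which every closed ball $B(x,2r)$ is covered by $\Lambda$ balls of radius $r$. Each coordinate $j$ of $\mathbb C^N$ is placed at a node $x_{0,j}\in X$. An *element* is a positive semidefinite matrix $E^e\in\mathbb C^{N\times N}$ together with a point $x_e\in X$, such that $E^e$ involves only nodes in $B(x_e,\Lambda)$. Given finitely many elements and a set $S\subset X$, we write
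$$E=\sum_eE^e,\qquad \mathcal E_S(u)=\sum_{x_e\in S}u^HE^eu,\qquad \mathcal E=\mathcal E_X,\qquad \|u\|_S^2=\sum_{x_{0,j}\in S}|u_j|^2 .$$
A Hermitian form and its polarization are denoted by the same letter.

The matrix $A$ is Hermitian positive definite and satisfies:

**(H0)** We have $E\le A$. Moreover, $|w^HAu|\le\Lambda\,\mathcal E(w)^{1/2}\mathcal E_S(u)^{1/2}$ whenever $S$ contains all points within distance $\Lambda$ of the support of $w$.

In particular $E\le A\le\Lambda E$. The basic case is $A=E$, as in element based AMG [8], and then (H0) is automatic. The general form also admits Toeplitz matrices whose generating function is not a sum of squares.

## 3 Algebraic MultiGrid

Let $N_0=N$, and let $R_i\in\mathbb C^{N_{i+1}\times N_i}$, $0\le i<m$, have full row rank. Define
$$P_0=I,\qquad P_{i+1}=P_iR_i^H,\qquad V_i=\operatorname{Range}P_i,\qquad A_i=P_i^HAP_i .$$
The columns of $P_i$ are denoted by $\phi_{i,j}$. If $S_i$ and $\widetilde S_i$ are the error matrices of the pre-smoother and the post-smoother, the error matrix $AMG_0$ of the V-cycle is given by $AMG_m=O$ and
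$$AMG_i=\widetilde S_i\big[I-R_i^H(I-AMG_{i+1})A_{i+1}^{-1}R_iA_i\big]S_i .$$

We use the equivalent description by subspace corrections [23]. A smoothing step on level $i$ replaces the current error $e\in\mathbb C^N$ by
$$e-P_i(x-S_ix),\qquad x=A_i^{-1}P_i^HAe .$$
It decreases $\|e\|_A^2$ by $\|x\|_{A_i}^2-\|S_ix\|_{A_i}^2$. The levels are visited in the order $0,\dots,m,\dots,0$, with an exact solve on level $m$.

Given numbers $\lambda_i\ge\|A_i\|$, our smoothing property is
$$\lambda_i^{-1}\|A_ix\|^2+\lambda_i\|x-S_ix\|^2\le\Lambda\big(\|x\|_{A_i}^2-\|S_ix\|_{A_i}^2\big)\qquad\forall x.\tag{2}$$
One Richardson step $S_i=I-\omega A_i/\lambda_i$, $0<\omega<2$, satisfies (2) with constant $(1+\omega^2)/(\omega(2-\omega))$.

One Gauss–Seidel sweep also satisfies (2) if $A_i$ has boundedly many entries per row and its diagonal $D$ is comparable to $\lambda_iI$. Indeed, for $w=x-S_ix$ the decrease of energy is $w^HDw$, and $A_ix$ is the lower triangular part of $A_i$ applied to $w$.

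## 4 The AMG for sparse hierarchies

Following [1], we separate three requirements.

### 4.1 Algebraic requirement

**(H1)** Each $P_i$ has a left inverse $L_i$, and $\|P_i\|,\|L_i\|\le\Lambda$. Moreover,
$$\|A_i\|\le\lambda_i,\qquad 1+\Lambda^{-1}\le\lambda_i/\lambda_{i+1}\le\Lambda .$$

The matrices $\Pi_i=P_iL_i$ are projections onto $V_i$, and $\Pi_0=I$. They need not commute.

### 4.2 Computational requirement

**(H2)** There are nodes $x_{i,j}\in X$ such that $\phi_{i,j}$ and the $j$-th row of $L_i$ are supported in $B(x_{i,j},\Lambda h_i)$. Every ball of radius $h_i$ contains at most $\Lambda$ nodes of level $i$, counted with multiplicity.

By (H0) and (H2), the matrices $A_i$ and $R_i^H=L_iP_{i+1}$ have at most $C$ nonzero entries in each row and column. With the smoothers of §3, a cycle therefore costs $O(\sum_iN_i)$ operations plus one solve with $A_m$. The $L_i$ occur only in the analysis.

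### 4.3 Convergence-optimality requirement

For $x\in X$ put $B=B(x,h_i)$ and
$$\mathcal W_{i,x}(u)=\lambda_i\|u-\Pi_iu\|_B^2+\mathcal E_B(\Pi_iu).$$

**(H3)** For all $i$, $x$ and $u$, we have $\mathcal W_{i,x}(u)\le\Lambda\,\mathcal E_{B(x,\Lambda h_i)}(u)$.

Summing (H3) over a cover of bounded overlap gives (1). Let $\Lambda_1=3\Lambda+1$ and $B^*=B(x,\Lambda_1h_i)$.

**Lemma 1** *Assume (H0)–(H2).*

1. *If (H3) holds, then $\mathcal W_{i,x}(u)\le C\big(\mathcal E_{B^*}(u-w)+\lambda_i\|w\|_{B^*}^2\big)$ for all $u,w$.*
2. *Suppose that for all $i,x,u$ there is $v\in V_i$ with*
$$\mathcal E_B(v)+\lambda_i\|u-v\|_{B^*}^2\le M\,\mathcal E_{B(x,Mh_i)}(u).$$
*Then (H3) holds with a constant depending only on $M$ and $\Lambda$.*

The next two propositions show that (1) is necessary for uniform convergence but not sufficient. In both, each smoother is either the identity or satisfies (2).

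**Proposition 1** *Assume (H1) and $\|AMG_0\|_A\le1-1/K$. Then every $u$ can be written as $\sum_iP_iy_i$ with*
$$\sum_{i<m}\lambda_i\|y_i\|^2+\|y_m\|_{A_m}^2\le CK\|u\|_A^2,\tag{3}$$
*and (1) holds with constant $CK^2$.*

*Proof* Solve $u=e-AMG_0e$, so that $\|e\|_A\le K\|u\|_A$. Start the cycle from the error $e$, and let $P_iy_i$ be the sum of the corrections on level $i$. The total decrease of energy is $\|e\|_A^2-\|e-u\|_A^2\le2K\|u\|_A^2$. Thus (2) gives (3).

The vector $v=\sum_{k\ge i}P_ky_k\in V_i$ is the difference of two errors occurring in the cycle, so $\|v\|_A\le2K\|u\|_A$. By (3) and the geometric decrease of $\lambda_k$, we have $\lambda_i\|u-v\|^2\le CK\|u\|_A^2$. Now use $\Pi_iu=v+\Pi_i(u-v)$. □

**Proposition 2** *Let $0<\alpha<1$. There are hierarchies with arbitrary $m$ that satisfy (H0)–(H3) uniformly, except for the bound on the number of nodes per ball, and for which $\|AMG_0\|_A\ge1-C_\alpha m^{-\alpha}$.*

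*Proof* Let $T$ be the Toeplitz matrix of order $m+1$ generated by $|x|^\alpha$ on $[-\pi,\pi]$. Put $D=\operatorname{Diag}(2^{-j})_{j=0}^m$ and $A=DTD$. Take $A$ as the only element and place all nodes at one point. Let $P_i$ inject the coordinates $i,\dots,m$, and put $L_i=P_i^H$ and $\lambda_i=\pi4^{-i}$.

Fourier partial sums are uniformly bounded in $L^2(|x|^\alpha dx)$ by Babenko's theorem [5]. Since $|x|^{-\alpha}$ is integrable, we also have $2^{-j}|u_j|\le C_\alpha\|u\|_A$. These two facts give (H3).

On the other hand, (3) and the Cauchy–Schwarz inequality give
$$\|Du\|^2\le C\sum_i4^{-i}\|y_i\|^2\le C_\alpha K\|u\|_A^2 .$$
Choose $u$ with $Du=(1,\dots,1)^T$. Integrating $|x|^\alpha$ against the Fejér kernel gives $\|u\|_A^2\le C_\alpha m^{-\alpha}\|Du\|^2$. Hence $K\ge m^\alpha/C_\alpha$. □

## 5 Proof of convergence and optimality

Assume (H0)–(H3). Assouad's theorem [3] provides a map $F:X\to\mathbb R^d$ with $|F(x)-F(y)|$ comparable to $\operatorname{dist}(x,y)^{1/2}$, where $d$ and the constants depend only on $\Lambda$. The preimage of a ball of radius $h_i^{1/2}$ is covered by at most $C$ balls of radius $h_i$. Hence the hypotheses carry over to $\mathbb R^d$, with $\sigma^{1/2}$ in place of $\sigma$ and a larger $\Lambda$.

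We may therefore take $X=\mathbb R^d$ with the maximum norm. We extend the sequence $\lambda_i$ by $\lambda_{i+1}=\lambda_i/2$ for $i\ge m$.

Fix $u\in\mathbb C^N$ and put
$$W^2=\sum_{i=0}^m\lambda_i\|u-\Pi_iu\|^2,\qquad z_i=L_iu-R_i^HL_{i+1}u .$$
By (H1),
$$P_iz_i=\Pi_iu-\Pi_{i+1}u,\qquad\sum_{i<m}\lambda_i\|z_i\|^2\le CW^2.\tag{4}$$
Each term of $W^2$ is bounded by (1). The main task is to bound their sum.

### 5.1 Relaxed energies

Let $\ell_k$ be the power of two in $[h_k,2h_k)$. Let $\mathcal D_k$ be the partition of $\mathbb R^d$ into the cubes $\xi+\ell_k(\nu+[0,1)^d)$, $\nu\in\mathbb Z^d$. These partitions are nested. The common shift $\xi$ is uniformly distributed in $[0,\ell)^d$, where $\ell$ is the largest side length that we use, and $\mathbb E$ denotes the average over $\xi$. If $\Sigma_k$ is the union of the boundaries of the cubes of $\mathcal D_k$, then
$$\mathbb P\{\operatorname{dist}(x,\Sigma_k)\le t\}\le2dt/h_k.\tag{5}$$

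Define a nonincreasing function $\kappa$ by $\kappa(t)=+\infty$ for $t\le\Lambda$, and by $\kappa(t)=\lambda_k$ when $t>\Lambda$ and $h_k\le t<h_{k+1}$. For a cube $Q$, put $\delta_Q(x)=\operatorname{dist}(x,\mathbb R^d\setminus Q)$ and
$$\|w\|_{*Q}^2=\sum_j\kappa(\delta_Q(x_{0,j}))|w_j|^2,\qquad \mathcal K_Q(f)=\min_w\big\{\mathcal E_Q(f-w)+\|w\|_{*Q}^2\big\}.$$
Call $w$ *admissible* for $Q$ if $\|w\|_{*Q}$ is finite, that is, if $w$ vanishes where $\delta_Q\le\Lambda$. In that case $E^ew=0$ for all $x_e\notin Q$.

The Hermitian form $\mathcal K_Q$ measures the energy that remains when fine oscillations inside $Q$ are discarded. If $Q$ is partitioned into cubes $Q'$, then adding their minimizers shows that
$$0\le\mathcal K_Q\le\sum_{Q'}\mathcal K_{Q'}\le\mathcal E_Q.\tag{6}$$

Let $n_0$ be the least integer with $\sigma^{n_0}\ge4d\Lambda_1$.

**Lemma 2** *There is $\theta<1$, depending only on $\Lambda$ and $\sigma$, such that for every $n\ge n_0$:*
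$$\mathcal E_Q(v)\le C_n\mathcal K_Q(v)\qquad(0\le i\le m,\ v\in V_i,\ Q\in\mathcal D_{i+n}),\tag{7}$$
$$W^2\le C\,\mathbb E\sum_{i=0}^m\ \sum_{Q\in\mathcal D_{i+n_0}}\min_{v\in V_i}\mathcal K_Q(u-v),\tag{8}$$
$$\mathbb E\sum_{i=0}^m\ \sum_{Q\in\mathcal D_{i+n}}\mathcal K_Q(u-\Pi_iu)\le C\theta^nW^2.\tag{9}$$

We shall compare the sums in (8) and (9) for a large $n$. Let $n>n_0$ and $p=n-n_0$. A *cell of level $i$*, for $-p\le i\le m$, is a cube of $\mathcal D_{i+n}$ labelled by $i$. Put $V_i=V_0$ for $i<0$.

The *children* of a cell $Q$ of level $i\ge0$ are the cells $Q'\subset Q$ of level $i-p$, so they are cubes of $\mathcal D_{i+n_0}$. Put
$$\mathcal K'_Q=\sum_{Q'}\mathcal K_{Q'},\qquad\Delta_Q=\mathcal K_Q'-\mathcal K_Q .$$
From now on, $\sum_Q$ runs over the cells of levels $0,\dots,m$, and $\sum_{Q'}$ runs over the children of $Q$. By (6) and telescoping in each residue class modulo $p$,
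$$0\le\Delta_Q\le\mathcal E_Q,\qquad\sum_Q\Delta_Q(u)\le p\,\mathcal E(u).\tag{10}$$
For each cell $Q$ of level $i\ge0$, let $v_Q$ be a minimizer of $\mathcal K_Q(u-v)$ over $v\in V_i$.

### 5.2 Embedding property

Estimate (10) concerns one fixed vector. The following proposition gives such estimates for the vectors $v_Q$, which change from cell to cell.

**Proposition 3** *Let $\mathcal O_Q$ and $\mathcal G_Q$ be nonnegative Hermitian forms bounded by $M\mathcal E_Q$. The first are given on all cells, the second on cells of level at least $0$. Suppose that for each cell $Q$ of level $i\ge0$ and each $v\in V_i$ there is $v'\in V_i$ with*
$$\sum_{Q'}\mathcal O_{Q'}(v')\le\mathcal O_Q(v)-\mathcal G_Q(v),\tag{11}$$
$$\mathcal K'_Q(u-v')\le\mathcal K_Q(u-v)+3\Delta_Q(u)+6\mathcal G_Q(v).\tag{12}$$
*Then $\sum_Q\mathcal G_Q(v_Q)\le C_{n,M}\,\mathcal E(u)$.*

*Proof* For $s\ge0$ and a cell $Q$ of level $i$, let
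$$\Phi_s(Q)=\min_{v\in V_i}\big\{\mathcal K_Q(u-v)+s\,\mathcal O_Q(v)\big\},$$
and let $v_Q(s)$ be a minimizer. The choice $v=0$ gives $0\le\Phi_s(Q)\le\mathcal E_Q(u)$.

Let $s\ge7$. Take the vector $v'$ associated with $v=v_Q(s)$ as a competitor in every child. By (11) and (12),
$$\sum_{Q'}\Phi_s(Q')\le\Phi_s(Q)+3\Delta_Q(u)-\mathcal G_Q(v_Q(s)).$$
When we sum over $Q$, the terms $\Phi_s(Q)$ on the right cancel, except on the top $p$ levels. With (10) this gives
$$\sum_Q\mathcal G_Q(v_Q(s))\le4p\,\mathcal E(u)\qquad(s\ge7).\tag{13}$$

It remains to reach $s=0$. Fix $Q$, of level $i\geq0$. All the forms are bounded by multiples of $\mathcal E_Q$, so the minimization takes place in the quotient of $V_i$ by the null space of $\mathcal E_Q$. Only basis vectors with nodes within $2\Lambda h_i$ of $Q$ contribute to this quotient. By (H2), its dimension is at most an integer $r=C_n$.

On the quotient, (7) shows that $\mathcal K_Q$ is positive definite and that $\mathcal O_Q\le MC_n\mathcal K_Q$. Let $T$ represent $\mathcal O_Q$ in the inner product $\mathcal K_Q$. Its eigenvalues lie in $[0,MC_n]$, and the normal equations read
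$$v_Q(s)=(I+sT)^{-1}v_Q .$$
By Cramer's rule, $\det(I+sT)\,v_Q(s)$ is a polynomial in $s$ of degree at most $r-1$. Let $l_1,\dots,l_r$ be the Lagrange polynomials of the points $s_k=6+k$. Then
$$v_Q=\sum_{k=1}^rl_k(0)\det(I+s_kT)\,v_Q(s_k).$$
The points $s_k$ do not depend on $Q$, and the coefficients are bounded by $C_{n,M}$. Therefore
$$\mathcal G_Q(v_Q)\le C_{n,M}\sum_{k=1}^r\mathcal G_Q(v_Q(s_k)),$$
and (13) completes the proof. □

We apply Proposition 3 with $v'$ obtained by a smoothing step inside $Q$. Let $n_1$ be the least integer with $(1+\Lambda^{-1})^{n_1-n_0}\ge2$. For a cell $Q$ of level $i\ge0$ and $Z\in\{E,A\}$, define
$$J_Q=\{j:\delta_Q(x_{i,j})>(\sigma^{n_1}+\Lambda)h_i\},\qquad\Theta_Q^Z(v)=\lambda_i^{-1}\sum_{j\in J_Q}|\phi_{i,j}^HZv|^2 .$$

**Lemma 3** *We have $\Theta^E_Q\le\mathcal E_Q$. With $\gamma=19\Lambda^2$, conditions (11) and (12) hold for*
$$\mathcal O_Q=2\gamma\,\mathcal E_Q-\mathcal K_Q,\qquad\mathcal G_Q=\tfrac12\Delta_Q+\gamma\,\Theta_Q^E,\qquad v'=v-\lambda_i^{-1}\sum_{j\in J_Q}(\phi_{i,j}^HEv)\,\phi_{i,j}.$$

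### 5.3 Multilevel approximation property

**Proposition 4** *For all $u\in\mathbb C^N$ and $y_i\in\mathbb C^{N_i}$,*
$$\sum_{i=0}^m\Big(\lambda_i\|u-\Pi_iu\|^2+\lambda_i^{-1}\|A_iL_iu\|^2\Big)\le C\|u\|_A^2,\tag{14}$$
$$\Big\|\sum_{i=0}^mP_iy_i\Big\|_A^2\le C\sum_{i=0}^m\lambda_i\|y_i\|^2.\tag{15}$$

*Proof* **The first sum in (14).** Proposition 3 and Lemma 3 give, for every shift,
$$\sum_Q\big(\Delta_Q(v_Q)+\Theta^E_Q(v_Q)\big)\le C_n\mathcal E(u).\tag{16}$$
In (8), use $v_Q$ on each child of $Q$. The minimality of $v_Q$, followed by (9), (10) and (16), gives
$$\begin{aligned}W^2&\le C\,\mathbb E\sum_Q\mathcal K'_Q(u-v_Q)\\&\le C\,\mathbb E\sum_Q\big(\mathcal K_Q(u-\Pi_iu)+2\Delta_Q(u)+2\Delta_Q(v_Q)\big)\\&\le C\theta^nW^2+C_n\mathcal E(u).\end{aligned}$$
Here $i$ is the level of $Q$, and $C$ does not depend on $n$. Fix $n$ so large that $C\theta^n\le\frac12$ and $2d(\sigma^{n_1}+\Lambda)\sigma^{-n}\le\frac12$. Since $W$ is finite, we obtain $W^2\le C\mathcal E(u)$.

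**Residuals.** Let $Z\in\{E,A\}$, and suppose that for every shift
$$\Theta^Z_Q\le C\mathcal E_Q,\qquad\sum_Q\Theta_Q^Z(v_Q)\le C\mathcal E(u).\tag{17}$$
By (5), each index $j$ of level $i$ belongs to some $J_Q$ with probability at least $\frac12$. By (7) and the orthogonality that defines $v_Q$,
$$\mathcal E_Q(\Pi_iu-v_Q)\le C\mathcal K_Q(\Pi_iu-v_Q)\le C\mathcal K_Q(u-\Pi_iu).$$
Together with (9), (17) and the bound on $W$, this yields
$$\sum_i\lambda_i^{-1}\|P_i^HZ\Pi_iu\|^2\le2\,\mathbb E\sum_Q\Theta^Z_Q(\Pi_iu)\le C\mathcal E(u).\tag{18}$$
By Lemma 3 and (16), this applies to $Z=E$.

**Proof of (15).** By (4),
$$\mathcal E(\Pi_iu)-\mathcal E(\Pi_{i+1}u)\le2\operatorname{Re}\,z_i^HP_i^HE\Pi_iu .$$
Summing, and using (4) and (18) with $Z=E$, we get $\mathcal E(u)\le\mathcal E(\Pi_mu)+CW\mathcal E(u)^{1/2}$. Hence
$$\mathcal E(u)\le2\mathcal E(\Pi_mu)+CW^2 .$$
For $u=\sum_kP_ky_k$ we have
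$$\|u-\Pi_iu\|\le C\sum_{k<i}\|y_k\|,\qquad\mathcal E(\Pi_mu)\le C\lambda_m\Big(\sum_k\|y_k\|\Big)^2.$$
The ratio $\lambda_i/\lambda_k$ decays geometrically in $i-k$, so Young's convolution inequality gives (15).

**The second sum in (14).** Since $A_iL_i=P_i^HA\Pi_i$, it remains to prove (17) for $Z=A$. Let $\mathcal T_Q$ be the sum of the forms $\Theta^A$ over $Q$ and all its descendants of nonnegative level. On cells of negative level put $\mathcal T_Q=0$. Then
$$\mathcal T_Q(v)=w^HAv,\qquad w=\sum\lambda_k^{-1}(\phi_{k,j}^HAv)\phi_{k,j},$$
where the sum runs over the pairs $(k,j)$ occurring in $\mathcal T_Q$, each of which occurs once.

The support of $w$ has distance greater than $\Lambda$ from the complement of $Q$, and $\mathcal E(w)\le C\mathcal T_Q(v)$ by (15). Thus (H0) gives $\mathcal T_Q\le C\mathcal E_Q$. Conditions (11) and (12) now hold with
$$\mathcal O_Q=\mathcal E_Q-\mathcal K_Q+\mathcal T_Q,\qquad\mathcal G_Q=\Delta_Q+\Theta_Q^A,\qquad v'=v .$$
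Proposition 3 gives (17). □

### 5.4 Proof of optimality

**Theorem 1 (optimality)** *In the setting of §2, assume (H0)–(H3). Suppose that no smoother increases the $A_i$-norm. Suppose also that (2) holds for all the pre-smoothers, or for the $A_i$-adjoints of all the post-smoothers. Then there is $c>0$, depending only on $\Lambda$ and $\sigma$, such that*
$$\|AMG_0\|_A\le1-c .$$
*Moreover, the additive preconditioner*
$$\sum_{i<m}\lambda_i^{-1}P_iP_i^H+P_mA_m^{-1}P_m^H$$
*gives a spectral condition number of at most $1/c$. If in addition smoothing costs $O(N_i)$, $\sum_iN_i=O(N)$ and $N_m=O(1)$, then the V-cycle reduces the error by any fixed factor in $O(N)$ operations.*

*Proof* Taking the $A$-adjoint of $AMG_0$ exchanges the two cases, so assume that the pre-smoothers satisfy (2). Let $u$ be the initial error and put $u_i=L_iu$.

On the way down, let $b_i$ be the residual on arrival at level $i$. Let $w_i$ be the correction made there and $D_i$ the resulting decrease of energy. Then $b_0=Au$, and for $i<m$,
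$$b_{i+1}=R_i(b_i-A_iw_i),\qquad\lambda_i^{-1}\|b_i\|^2+\lambda_i\|w_i\|^2\le\Lambda D_i .$$
On the last level, $D_m=b_m^HA_m^{-1}b_m$. Telescoping $u_i^Hb_i$ gives
$$\|u\|_A^2=u_m^Hb_m+\sum_{i<m}\big(z_i^H(b_i-A_iw_i)+(A_iu_i)^Hw_i\big).$$
By (1), (4) and (14), the right side is at most $C\|u\|_A(\sum_iD_i)^{1/2}$. Hence $\sum_iD_i\ge\|u\|_A^2/C$. Post-smoothing does not increase the error, so the first claim follows.

The quadratic form of the inverse of the additive preconditioner is the minimum of the left side of (3) over all decompositions $u=\sum_iP_iy_i$. This minimum is at least $\|u\|_A^2/C$ by (15). It is at most $C\|u\|_A^2$, by the choice $y_i=z_i$ for $i<m$ and $y_m=u_m$. The cost was counted in §4.2. □

*Remark 1* Suppose that $A=E$. Up to constants, the hypotheses are preserved when each $E^e$ is replaced by a uniformly spectrally equivalent matrix and the restrictors are kept. For hierarchies satisfying (H0)–(H3), this answers the question of [20] in the case of elementwise equivalence.

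## 6 Applications

In each example $m$ is chosen so that $N_m$ is bounded, and the $N_i$ decrease geometrically. The diagonal of $A_i$ is comparable to $\lambda_iI$. This follows from the Poincaré inequality on a ball larger than the support of $\phi_{i,j}$ in §6.1 and §6.3, and directly in §6.2. Thus one Gauss–Seidel sweep is an admissible smoother. So is one Richardson step with parameter $\omega/\|A_i\|$, for fixed $0<\omega<2$, in the normalized bases given below. "Optimal" refers to Theorem 1 with either choice.

### 6.1 The Toeplitz case

Let $q\ge1$ be an integer and $n_i=2^{t-i}-2q+1$. Consider the $n_{i+1}\times n_i$ matrix whose $j$-th row has the entries $\binom{2q}{r}$ in columns $2j-1+r$, for $0\le r\le2q$. Let $R_i$ be its $d$-fold Kronecker power. Up to a scalar, this is the restrictor tested in [1, §6.2].

**Corollary 1** *Let $f$ be a real trigonometric polynomial comparable to $|x|^{2q}$ on $[-\pi,\pi]^d$. With these restrictors, the V-cycle for the $d$-level Toeplitz matrix $T_{(n_0,\dots,n_0)}(f)$ is optimal.*

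*Proof* Take $X=\mathbb R^d$ and $\sigma=2$, and extend vectors by zero to $\mathbb Z^d$. At each $k\in\mathbb Z^d$ place the element $\varepsilon\sum_{|\alpha|=q}|\nabla^\alpha u(k)|^2$, where $\nabla^\alpha$ is a forward difference. For small $\varepsilon$, Parseval's identity gives $E\le A$.

Put $g_\alpha=\prod_r(e^{\mathrm ix_r}-1)^{\alpha_r}$. Since $f$ vanishes to order $2q$, it can be written as
$$f=\sum_{|\alpha|=|\beta|=q}\overline{g_\alpha}\,c_{\alpha\beta}\,g_\beta$$
with trigonometric polynomials $c_{\alpha\beta}$. This proves (H0).

After scaling, $P_i$ expresses the $L^2$-normalized tensor B-splines of order $2q$ and spacing $2^i$ supported in $[0,2^t]^d$ in terms of those of spacing $1$. B-splines are uniformly $L^2$-stable and have uniformly bounded local dual functionals [19]. These functionals give $L_i$.

Up to a shift, the generating polynomial of $\phi_{i,j}$ is
$$\prod_{r=1}^d2^{-i(2q-1/2)}\Big(\frac{1-\zeta_r^{2^i}}{1-\zeta_r}\Big)^{2q}.$$
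Its differences of order $q$ are therefore $O(2^{-qi-di/2})$. So (H1) and (H2) hold with $\lambda_i=C4^{-qi}$.

For (H3) we use Lemma 1(2). Suppose first that $B^*$ lies in the cube, at distance at least $2qh_i$ from its boundary. Then every polynomial sequence of degree less than $q$ agrees on $B^*$ with a member of $V_i$, and it has zero energy on $B$. We take the polynomial given by the discrete Poincaré inequality of order $q$. For all other balls, $u$ vanishes on a coordinate half-space within distance $Ch_i$. There we take $v=0$ and sum the differences $q$ times in the normal direction. □

This is the extension asked for in [1]. We do not claim that this case is beyond the reach of spline techniques.

### 6.2 Degenerate coefficients

Let $\Omega$ be a bounded polyhedral domain with nested, shape regular, quasi-uniform simplicial meshes of sizes $H_i=2^{i-m}H_m$, where $H_m\le1$. Let $w$ be integrable and positive almost everywhere, and let $a(x)$ be a measurable symmetric matrix with $wI\le a\le MwI$. Let $A$ be the matrix of
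$$\int_\Omega\big(a\nabla u\cdot\nabla\bar u+w|u|^2\big)$$
on continuous piecewise linear functions, with the natural prolongations. We write $w(S)=\int_Sw$.

**Corollary 2** *Suppose that*
$$w(T)\sup_T|p|^2\le M\int_T|p|^2w\tag{19}$$
*for all simplices $T$ of all the meshes and all affine $p$. Suppose also that*
$$\min_{c}\int_{B(x,r)\cap\Omega}|u-c|^2w\le Mr^2\int_{B(x,Mr)\cap\Omega}|\nabla u|^2w\tag{20}$$
*for all $x\in\overline\Omega$, $r>0$ and Lipschitz $u$. Then the V-cycle is optimal, with a rate depending only on $M$, the dimension and the mesh regularity.*

*Proof* Measure distances in units of $H_0$, and use the element matrices of the finest mesh. Divide each hat function by the square root of the $w$-measure of its support. Then $\|A_i\|\le CH_i^{-2}=:\lambda_i$.

Apply (19) on the simplex of largest $w$-measure in that support. It bounds each coefficient by the weighted $L^2$ norm on this simplex. So the bases are uniformly stable in $L^2(w)$ and have bounded local dual functionals, which gives (H1) and (H2).

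In Lemma 1(2), take for $v$ the constant equal to the weighted mean of $u$ on a ball slightly larger than $B^*$. The required bound follows from (20) and Jensen's inequality. □

Condition (19) holds if $w$ is doubling within each coarsest simplex. The two conditions cover $A_2$ weights on Lipschitz polyhedra, the class for which [10] gives a bound depending on $m$. They also cover weights outside $A_2$, such as $|x-x_0|^\alpha$ with $x_0\in\Omega$ and $\alpha\ge d\ge2$.

### 6.3 A noncommutative case

Let $\mathbb H$ be $\mathbb R^3$ with the product
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ab').$$
The subgroup $\Gamma=\mathbb Z^3$ is generated by $s_1=(1,0,0)$ and $s_2=(0,1,0)$. For an integer $\sigma\ge2$, let $D(a,b,c)=(\sigma a,\sigma b,\sigma^2c)$. The coset space $X=D^t\Gamma\backslash\Gamma$ has $\sigma^{4t}$ points. Define
$$u^HAu=\sum_{g\in X}\Big(\sum_{k=1}^2c_{g,k}|u(gs_k)-u(g)|^2+\sigma^{-2t}|u(g)|^2\Big),\qquad1\le c_{g,k}\le M .$$
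For constant coefficients, $A$ represents an element of the group algebra of $\Gamma$, just as a multilevel circulant does for $\mathbb Z^d$.

Let $\psi(a,b)$ be the piecewise linear hat function of the three-direction mesh containing the triangle $(0,0),(1,0),(0,1)$, mollified by an even kernel of small support. Let $\chi$ be smooth, supported in $[-0.6,0.6]$, with $\sum_k\chi(c-k)=1$. Put $\varphi(a,b,c)=\psi(a,b)\chi(c)$ and
$$Ty(x)=\sum_{g\in\Gamma}y(g)\varphi(g^{-1}x),\qquad Py(g)=Ty(D^{-1}g).$$
The unknowns of level $i$ are the functions on $D^{t-i}\Gamma\backslash\Gamma$, and $R_i^H=\sigma^{-2}P$.

**Corollary 3** *For sufficiently large fixed $\sigma$ and $t-m$, this V-cycle is optimal, uniformly in $t$ and in the coefficients $c_{g,k}\in[1,M]$.*

*Proof* Give $X$ its graph distance, and take the terms of the sum over $g$ as elements. The node of level $i$ with index $g$ is $D^ig$. Up to the diameter, balls of radius $r\geq1$ have cardinality comparable to $r^4$, so $X$ is doubling. For large $t-m$, all the balls used below lift to $\Gamma$.

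Call a function *affine* if it is affine in $(a,b)$ and independent of $c$. Summing first over the last coordinate of $g$ shows that $T$ reproduces affine functions.

Let $|y|_1$ and $|y|_2$ be the suprema of the first and second right differences of $y$ along $s_1,s_2$. On a bounded neighbourhood of any $g$, the function $y$ differs by $O(|y|_2)$ from the affine function with the same value and first differences at $g$. Since $\varphi$ is smooth,
$$|Py|_1\le\sigma^{-1}(|y|_1+C_0|y|_2),\qquad|Py|_2\le C_0\sigma^{-2}|y|_2,$$
with $C_0$ independent of $\sigma$. For $\sigma\ge2C_0$, iteration gives
$$|P^iy|_1\le\sigma^{-i}(|y|_1+2C_0|y|_2).$$
The columns of $P^i$ have supports of radius $O(\sigma^i)$, so their entries are uniformly bounded. Hence $\|P_i\|\le C$ and $\|A_i\|\le C\sigma^{-2i}=:\lambda_i$.

Next we construct $L_i$. We use a left invariant distance on $\mathbb H$ that $D$ multiplies by $\sigma$. On a ball of fixed radius $\varepsilon$ about $x_*=(\frac14,\frac14,0)$, the function $Ty$ equals
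$$p_y=(1-a-b)\,y(0)+a\,y(s_1)+b\,y(s_2).$$
By affine reproduction, $P^iy=p_y\circ D^{-i}$ on the ball about $D^ix_*$ of radius $\sigma^i(\varepsilon-C_1/(\sigma-1))$, with $C_1$ independent of $\sigma$. For large $\sigma$ this radius is at least $\varepsilon\sigma^i/2$. Thus $|y(0)|$ is at most $C$ times the norm of $P_iy$ on that ball. Riesz representation and translation give the rows of $L_i$, so (H1) and (H2) hold.

Finally, $\Gamma$ satisfies the Poincaré inequality [14]
$$\sum_{B(g,r)}|u-\bar u|^2\le Cr^2\sum_{x\in B(g,3r)}\sum_k|u(xs_k)-u(x)|^2,$$
where $\bar u$ is the mean on $B(g,r)$. Lemma 1(2), with $v$ the mean of $u$ on $B^*$, gives (H3). □

## 7 Conclusion

For sparse hierarchies satisfying (H0)–(H2), the weak approximation property with energy stability is necessary for uniform V-cycle convergence in its global form, and sufficient in its local form. The strong approximation property is not needed, nor is a transform that diagonalizes the matrices. Their place is taken by the bounded local dimension of the coarse spaces, which cannot be dispensed with by Proposition 2.

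Two questions remain open. The first is whether the global inequality (1) already suffices under (H0)–(H2). The second is how far the dependence of the rate on the local dimension can be improved.

## References

1. A. Aricò and M. Donatelli, *A V-cycle Multigrid for multilevel matrix algebras: proof of optimality*, Numer. Math., 105 (2007), pp. 511–547.
2. A. Aricò, M. Donatelli and S. Serra-Capizzano, *V-cycle optimal convergence for certain (multilevel) structured linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 186–214.
3. P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.
4. P. Auscher, S. Hofmann, M. Lacey, A. McIntosh and Ph. Tchamitchian, *The solution of the Kato square root problem for second order elliptic operators on $\mathbb R^n$*, Ann. of Math., 156 (2002), pp. 633–654.
5. K. I. Babenko, *On conjugate functions*, Dokl. Akad. Nauk SSSR, 62 (1948), pp. 157–160.
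6. J. H. Bramble and J. E. Pasciak, *New estimates for multilevel algorithms including the V-cycle*, Math. Comp., 60 (1993), pp. 447–471.
7. J. H. Bramble, J. E. Pasciak, J. Wang and J. Xu, *Convergence estimates for multigrid algorithms without regularity assumptions*, Math. Comp., 57 (1991), pp. 23–45.
8. M. Brezina et al., *Algebraic multigrid based on element interpolation (AMGe)*, SIAM J. Sci. Comput., 22 (2000), pp. 1570–1592.
9. J. Brousek, P. Fraňková and P. Vaněk, *Improved convergence bounds for smoothed aggregation method: linear dependence of the convergence rate on the number of levels*, Czechoslovak Math. J., 66 (2016), pp. 829–845.
10. L. Chen, R. H. Nochetto, E. Otárola and A. J. Salgado, *Multilevel methods for nonuniformly elliptic operators*, arXiv:1403.4278.
11. A. Culiuc and S. Treil, *The Carleson embedding theorem with matrix weights*, Int. Math. Res. Not. (2019), pp. 3301–3312.
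12. W. Dahmen and A. Kunoth, *Multilevel preconditioning*, Numer. Math., 63 (1992), pp. 315–344.
13. G. Fiorentino and S. Serra, *Multigrid methods for Toeplitz matrices*, Calcolo, 28 (1991), pp. 283–305.
14. B. Kleiner, *A new proof of Gromov's theorem on groups of polynomial growth*, J. Amer. Math. Soc., 23 (2010), pp. 815–829.
15. S. F. McCormick, *Multigrid methods for variational problems: general theory for the V-cycle*, SIAM J. Numer. Anal., 22 (1985), pp. 634–643.
16. F. Nazarov, S. Treil and A. Volberg, *The Tb-theorem on non-homogeneous spaces*, Acta Math., 190 (2003), pp. 151–239.
17. P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.
18. J. W. Ruge and K. Stüben, *Algebraic multigrid*, in Multigrid Methods, S. McCormick Ed., SIAM, 1987, pp. 73–130.
19. L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, 2007.
20. S. Serra-Capizzano and C. Tablino-Possio, *A proposal of multigrid methods for Hermitian positive definite linear systems enjoying an order relation*, arXiv:0804.3016.
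21. S. Treil and A. Volberg, *Wavelets and the angle between past and future*, J. Funct. Anal., 143 (1997), pp. 269–308.
22. P. Vaněk, J. Mandel and M. Brezina, *Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems*, Computing, 56 (1996), pp. 179–196.
23. J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
24. J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017), pp. 591–721.

## Appendix

### Lemma 1

*Proof* By (H2), $\mathcal W_{i,x}(w)$ depends only on the entries of $w$ in $B^*$. Also $\|\Pi_i\|\le\Lambda^2$ and $\mathcal E(\Pi_iw)\le\Lambda^2\lambda_i\|w\|^2$. Hence
$$\mathcal W_{i,x}(w)\le C\lambda_i\|w\|_{B^*}^2 .$$
For the first claim, write $u=(u-w)+w$ and apply (H3) to $u-w$. For the second, write $u=v+(u-v)$ and note that $\mathcal W_{i,x}(v)=\mathcal E_B(v)$ for $v\in V_i$. □

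### Lemma 2

*Proof of (7).* Let $w$ be admissible for $Q$. The elements in $Q$ with $\delta_Q(x_e)<2\Lambda_1$ involve only nodes with $\delta_Q\le3\Lambda_1$. At those nodes $\lambda_0\le C\kappa(\delta_Q)$. Since $\|E\|\le\lambda_0$, these elements contribute at most $2\mathcal E_Q(v-w)+C\|w\|_{*Q}^2$ to $\mathcal E_Q(v)$.

For a point $x$ with $\delta_Q(x)\ge2\Lambda_1$, let $k(x)$ be the largest $k\le i$ such that $2\Lambda_1h_k\le\delta_Q(x)$. For each $k$, choose a maximal $h_k$-separated subset of $\{x:k(x)=k\}$. The balls $B(x,h_k)$ about these points cover that set.

The enlarged balls $B^*=B(x,\Lambda_1h_k)$ lie in $Q$. If $k<i$, then
$$\Lambda_1h_k\le\delta_Q\le3\Lambda_1h_{k+1}\quad\text{on }B^*.$$
Hence the whole family of enlarged balls has bounded overlap. For every $k\le i$ we have $\delta_Q\le C_nh_k$ on $B^*$, and so $\lambda_k\le C_n\kappa(\delta_Q)$ there.

Since $\Pi_kv=v$, Lemma 1 gives
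$$\mathcal E_{B(x,h_k)}(v)\le C\big(\mathcal E_{B^*}(v-w)+\lambda_k\|w\|_{B^*}^2\big).$$
Sum over the balls and minimize over $w$.

*Proof of (8).* Fix $i$, and cover $\mathbb R^d$ by the balls $B=B(x,h_i)$ with $x\in h_i\mathbb Z^d$. On $Q\in\mathcal D_{i+n_0}$ we have $\kappa(\delta_Q)\ge\lambda_{i+n_0}\ge\lambda_i/C$. Apply Lemma 1 to $u-v$ with $v\in V_i$, and sum over the balls with $B^*\subset Q$. This gives
$$\sum_{B:\,B^*\subset Q}\lambda_i\|u-\Pi_iu\|_B^2\le C\mathcal K_Q(u-v).$$
By (5) and the choice of $n_0$, each $B^*$ lies in a single cube with probability at least $\frac12$. Minimize over $v$, sum over $Q$ and $i$, and average.

*Proof of (9).* Fix $i$. By (4), $u-\Pi_iu=\sum_{k<i}P_kz_k$. Put $t_{k,j}=\operatorname{dist}(x_{k,j},\Sigma_{i+n})$. Split $z_k=z_k'+z_k''$, where $z_k'$ consists of the entries with $t_{k,j}\le3\Lambda h_k$.

Each basis vector occurring in $P_kz_k''$ is supported in one cube, at distance at least $2t_{k,j}/3>2\Lambda h_k$ from its boundary. So the restriction of $w=\sum_kP_kz_k''$ to each cube is admissible. Writing $\|w\|_*^2=\sum_{Q\in\mathcal D_{i+n}}\|w1_Q\|_{*Q}^2$, we get
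$$\sum_{Q\in\mathcal D_{i+n}}\mathcal K_Q(u-\Pi_iu)\le\mathcal E\Big(\sum_{k<i}P_kz_k'\Big)+\Big\|\sum_{k<i}P_kz_k''\Big\|_*^2 .$$

Choose $\theta$ with $\max\{\sigma^{-1},(1+\Lambda^{-1})^{-1}\}<\theta<1$. By (5),
$$\mathbb E\,\mathcal E(P_kz_k')\le\lambda_k\,\mathbb E\|z'_k\|^2\le C\theta^{i+n-k}\lambda_k\|z_k\|^2 .$$
The supports of the $\phi_{k,j}$ have bounded overlap, and $\|\phi_{k,j}\|\le\Lambda$. Therefore
$$\|P_kz''_k\|_*^2\le C\sum_{j:\,t_{k,j}>3\Lambda h_k}\kappa(2t_{k,j}/3)\,|(z_k)_j|^2 .$$
For these $j$, the number $2t_{k,j}/3$ lies in $[h_l,h_{l+1})$ for some $l$ with $k\le l<i+n$. By (5), a given $l$ occurs with probability at most $C\sigma^{l-i-n}$. Hence
$$\mathbb E\|P_kz_k''\|_*^2\le C\|z_k\|^2\sum_{l=k}^{i+n-1}\lambda_l\sigma^{l-i-n}\le C\theta^{i+n-k}\lambda_k\|z_k\|^2 .$$
Minkowski's inequality now gives
$$\Big(\mathbb E\sum_{Q\in\mathcal D_{i+n}}\mathcal K_Q(u-\Pi_iu)\Big)^{1/2}\le C\theta^{n/2}\sum_{k<i}\theta^{(i-k)/2}\lambda_k^{1/2}\|z_k\| .$$
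Square, sum over $i$, and use Young's inequality and (4). □

### Lemma 3

*Proof* Write $g=v-v'$ and $\Theta=\Theta_Q^E(v)$. The vector $g$ is supported in $S=\{x:\delta_Q(x)>h_{i+n_1}\}$, and $h_{i+n_1}>\Lambda$, so it is admissible for $Q$. For every child $Q'$,
$$2\kappa(\delta_Q)\le2\lambda_{i+n_1}\le\lambda_{i+n_0}\le\kappa(\delta_{Q'})\quad\text{on }S\cap Q'.\tag{21}$$
The coefficient vector of $g$ has squared norm $\Theta/\lambda_i$. Thus
$$\mathcal E_Q(v,g)=\Theta,\qquad\mathcal E_Q(g)\le\Theta,\qquad\|g\|_{*Q}^2\le\Lambda^2\Theta .$$
In particular,
$$0\le\mathcal E_Q(v')\le\mathcal E_Q(v)-\Theta.\tag{22}$$
This computation is valid for every $v\in\mathbb C^N$, so $\Theta^E_Q\le\mathcal E_Q$.

Let $f$ be any vector, and let $w$ be the minimizer in $\mathcal K_Q(f)$. Since $g$ is admissible, the normal equations give
$$\mathcal K_Q(f,g)=\mathcal E_Q(f-w,g)=(w,g)_{*Q}.$$
Let $w'$ be the sum of the minimizers in $\mathcal K_{Q'}(f)$ over the children. Using (21), and then expanding about $w$, we find
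$$\begin{aligned}\mathcal K'_Q(f)&\ge\mathcal E_Q(f-w')+\|w'\|_{*Q}^2+\|w'1_S\|_{*Q}^2\\&\ge\mathcal K_Q(f)+\|w'-w\|_{*Q}^2+\|w'1_S\|_{*Q}^2\\&\ge\mathcal K_Q(f)+\tfrac12\|w1_S\|_{*Q}^2 .\end{aligned}$$
Hence $|\mathcal K_Q(f,g)|\le\Lambda(2\Delta_Q(f)\Theta)^{1/2}$. Since $\Delta_Q(g)\le\mathcal E_Q(g)\le\Theta$, it follows that
$$|\mathcal K'_Q(f,g)|\le3\Lambda(\Delta_Q(f)\Theta)^{1/2}.$$
We also have $\mathcal K'_Q(g)\le\Theta$. Consequently
$$|\mathcal K_Q'(f\pm g)-\mathcal K'_Q(f)|\le\tfrac12\Delta_Q(f)+\gamma\Theta.\tag{23}$$

By (22), and (23) with $f=v$,
$$\sum_{Q'}\mathcal O_{Q'}(v')=2\gamma\mathcal E_Q(v')-\mathcal K'_Q(v')\le\mathcal O_Q(v)-\tfrac12\Delta_Q(v)-\gamma\Theta ,$$
which is (11). By (23) with $f=u-v$,
$$\begin{aligned}\mathcal K'_Q(u-v')&\le\mathcal K_Q(u-v)+\tfrac32\Delta_Q(u-v)+\gamma\Theta\\&\le\mathcal K_Q(u-v)+3\Delta_Q(u)+3\Delta_Q(v)+\gamma\Theta ,\end{aligned}$$
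which implies (12). □
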